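\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tw}{\tilde\omega}

\title{Truthful Contextual Bandit Auctions for Sponsored Search\\ with Near-Optimal Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a sponsored search auction in which $n$ advertisers compete for one slot over $T$ rounds. Values per click are private, and each click-through rate is an unknown linear function of a $d$-dimensional context. The best regret bound stated so far for an ex-post monotone allocation rule is $O(n^2\sqrt{dT\log T})$, due to Abhishek, Jain and Gujar, who attribute a factor $n$ of it to truthfulness.

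We design \emph{ProxyLinUCB}, a randomized polynomial-time allocation rule that is exactly ex-post monotone in every round and has regret $\tilde O(\sqrt{ndT})$ on every sequence of contexts. Regret $\Omega(\sqrt{ndT})$ is unavoidable even without strategic agents. The exponents of $n$, $d$ and $T$ are therefore optimal, and the price of truthfulness is at most polylogarithmic. When the ads share a $D$-dimensional parameter, the regret is $\tilde O(\sqrt{DT})$, which depends on $n$ only through logarithms. The resulting mechanism, \emph{M-ProxyLinUCB}, is ex-post incentive compatible and ex-post individually rational, has the same regret in expectation, and can be run without knowing $T$.
\end{abstract}

\section{Introduction}
A search engine that sells an ad slot by the click (the \emph{center}) faces two unknowns. The value of a click to an advertiser (an \emph{agent}) has to be elicited through a bid. The \emph{click-through rate} (CTR) of each ad has to be learned by showing it. These two tasks interfere. A bid affects which ads are shown, hence which clicks are seen, and hence the estimates behind all later decisions. An agent who raises its bid may end up with fewer clicks, and then no payment rule can make the auction truthful.

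Without contexts, this multi-armed bandit (MAB) problem is well understood. Deterministic truthful mechanisms suffer regret $\Omega(T^{2/3})$ \cite{BSS14,DK09}. Babaioff, Kleinberg and Slivkins \cite{BKS15} showed that randomized payments implement any \emph{ex-post monotone} allocation rule at a small loss in welfare, and gave such a rule with regret $O(\sqrt{nT\log T})$. Hu and Simchi-Levi \cite{HS26} recently obtained regret $O(\sqrt{nT\log n})$ against the best fixed ad under adversarial clicks. They leave optimal monotone rules for linear models open.

In the contextual problem (ConMAB), the best ad changes from user to user. Gatti, Lazaric and Trov\`o \cite{GLT12} obtained truthfulness with regret of order $T^{2/3}$ by exploring independently of the bids. Xu, Kumar and Abernethy \cite{XKA23} obtained the same order for expert classes, with approximate truthfulness. For procurement with $g$ discrete contexts, Chen, Feng and Zhao \cite{CFZ26} gave a truthful mechanism with regret $\tilde O((ng)^{1/3}T^{2/3})$, and a mechanism with regret $\tilde O(\sqrt{ngT})$ that is approximately truthful under a margin condition.

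The closest work is that of Abhishek, Jain and Gujar \cite{AJG20}. For linear CTRs they state a regret bound of $O(n^2\sqrt{dT\log T})$ for their rule \emph{SupLinUCB-S}. They compare it with a non-strategic bound of $O(n\sqrt{dT\log T})$ and call the ratio the price of truthfulness. We know of no later improvement for their model.

\subsection*{Contributions}
We determine the regret of truthful mechanisms in this model up to logarithmic factors.
\begin{itemize}
\item The rule \emph{ProxyLinUCB} has regret $O(\sqrt{ndT}\log^{11}(ndT/\kappa))$ with probability $1-\kappa$ on every sequence of contexts. For ads that share a $D$-dimensional parameter, its regret is $\tilde O(\sqrt{DT})$ (Theorem~\ref{thm:regret}).
\item For every realization of contexts and clicks, the probability that an agent is shown in any given round is non-decreasing in its bid (Theorem~\ref{thm:mono}). This yields an ex-post truthful and individually rational mechanism whose expected regret, including the loss caused by the payment scheme, is of the same order (Theorem~\ref{thm:mech}).
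\item The bound matches the standard non-strategic lower bound up to logarithms (Proposition~\ref{prop:lower}). We also show that the bound stated in \cite{AJG20} cannot hold for all context sequences, because \emph{SupLinUCB-S} has linear regret on a periodic one (Proposition~\ref{prop:periodic}).
\end{itemize}

Several ingredients are borrowed. Layers that keep an estimator's sample independent of its own clicks come from \cite{Auer02,Chu11}, and our regression weights follow \cite{ZG22}. Assigning rounds independently of the bids and keeping confidence bounds nested appear in \cite{BKS15,AJG20}. Noise with bounded likelihood ratios is the basic tool of differential privacy \cite{DMNS06}, first used for mechanisms in \cite{MT07}. The coupling behind Claim~\ref{cl:couple} is the one used in correlated sampling \cite{KT02}. Repairing a tiny violation of monotonicity by mixing in a strictly monotone rule follows \cite{HL10}. What is new here is the hierarchy of proxies with random allowances (Section~\ref{sec:rule}). It lets the data depend heavily on the bids while the estimates move only slightly with any one bid.

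\section{Preliminaries}
\subsection{Model and Notation}
The agents are $\mathcal N=\{1,\dots,n\}$, with $n\ge2$. Agent $i$ has a private value $v_i\in[0,1]$ per click and submits one bid $b_i\in[0,1]$ before the first round. In round $t=1,\dots,T$:
\begin{enumerate}
\item the center sees a feature vector $\phi_{i,t}\in\mathbb R^D$ for every agent $i$;
\item it shows the ad of one agent $I_t$;
\item it observes the click $r_{I_t,t}\in\{0,1\}$ and charges $I_t$.
\end{enumerate}
The features form an arbitrary sequence fixed in advance, with $\|\phi_{i,t}\|_2\le B$ for a known $B\ge1$. We call $(r_{i,t})$ the \emph{click table}. The incentive guarantees hold for every click table. For the regret guarantees, its entries are independent Bernoulli variables with means $\mu_{i,t}=\theta^\top\phi_{i,t}\in[0,1]$, where $\theta$ is unknown and $\|\theta\|_2\le1$. The regret of an allocation rule is
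\[
R_T=\sum_{t=1}^T\Big(\max_i b_i\mu_{i,t}-b_{I_t}\mu_{I_t,t}\Big).
\]
The regret of a mechanism is the same quantity under truthful bidding, $b=v$.

In the model of \cite{AJG20}, a context $x_t\in[0,1]^d$ arrives and $\mu_{i,t}=\theta_i^\top x_t$. We allow any $\theta_i\in[-1,1]^d$. This model is the special case
\[
\theta=(\theta_1,\dots,\theta_n)/\sqrt{nd},\qquad \phi_{i,t}=\sqrt{nd}\;e_i\otimes x_t,\qquad D=nd,\qquad B=d\sqrt n .
\]

\subsection{Game Theoretic Properties}
In the following definitions the features, the click table and the other agents' bids are arbitrary and fixed. As in \cite{BKS15,HS26}, probabilities and expectations refer only to the center's own coins.

\begin{definition}
An allocation rule is \textbf{ex-post monotone} if $\PP[I_t=i]$ is non-decreasing in $b_i$ for every $i$ and $t$.
\end{definition}

\begin{definition}
A mechanism is \textbf{ex-post incentive compatible (EPIC)} if, for every $i$ and $t$, the bid $b_i=v_i$ maximizes the expected utility of $i$ in round $t$. This utility is $v_ir_{i,t}\mathbf 1\{I_t=i\}$ minus the payment.
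\end{definition}

\begin{definition}
A mechanism is \textbf{ex-post individually rational (EPIR)} if a truthful agent has non-negative utility in every round, for every outcome of the coins.
\end{definition}

The first two properties are usually required only of total clicks and total utility. Our round-by-round versions imply the usual ones by summation.

\subsection{Weighted Ridge Estimators}
Fix $\kappa\in(0,1)$ and put
\[
L=2^{20}\lceil\ln(nTB/\kappa)\rceil .
\]
An \emph{estimator} stores a matrix $A$, initially $I_D$, and a vector $c$, initially $0$. Writing $\|\phi\|_{A^{-1}}^2=\phi^\top A^{-1}\phi$, its \emph{width} and \emph{upper bound} at $\phi$ are
\[
w(\phi)=3\sqrt L\,\|\phi\|_{A^{-1}},\qquad U(\phi)=\phi^\top A^{-1}c+w(\phi).
\]
A \emph{sample} is a triple $(\phi,u,r)$ consisting of a feature vector, a \emph{cap} $u\in(0,1]$ that is meant to bound the CTR from above, and a click. To add the sample, the estimator computes $\nu=\max(u,w(\phi))$ and sets $A\leftarrow A+\phi\phi^\top/\nu$ and $c\leftarrow c+r\phi/\nu$. The widths thus depend on the pairs $(\phi,u)$ only, and not on the clicks.

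\begin{lemma}\label{lem:est}
Suppose an estimator receives at most $T$ samples $(\phi_j,u_j,r_j)$.
\begin{enumerate}
\item[(a)] Let the pairs $(\phi_j,u_j)$ be deterministic, and let the $r_j$ be independent Bernoulli variables with means $\theta^\top\phi_j\le u_j$. For each fixed $\phi$, with probability at least $1-2e^{-L}$,
\[
\theta^\top\phi\le U(\phi)\le\theta^\top\phi+2w(\phi).
\]
\item[(b)] Let $w_j$ be the width at $\phi_j$ just before sample $j$ is added. For arbitrary samples and any $\varepsilon\in(0,1]$,
\[
\sum_{j:\,w_j>\varepsilon u_j}u_j\le DL^2/\varepsilon^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $A_j\preceq A$ be the matrix before sample $j$, and let $\rho_j=\|\phi_j\|_{A_j^{-1}}$. Then $\nu_j\ge w_j=3\sqrt L\rho_j$.

(a) Put $\rho=\|\phi\|_{A^{-1}}$ and $\gamma_j=\phi^\top A^{-1}\phi_j/\nu_j$. Then
\[
\phi^\top A^{-1}c-\theta^\top\phi=\sum_j\gamma_j(r_j-\EE r_j)-\phi^\top A^{-1}\theta .
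\]
The last term has absolute value at most $\rho$. We have $|\gamma_j|\le\rho\rho_j/\nu_j\le\rho/(3\sqrt L)$. The variance of the sum is at most $\sum_j\gamma_j^2\nu_j=\phi^\top A^{-1}(A-I_D)A^{-1}\phi\le\rho^2$. By Bernstein's inequality, the sum has absolute value at most $(\sqrt2+2/9)\sqrt L\rho$ with probability at least $1-2e^{-L}$. The total error is then at most $w(\phi)$.

(b) Let $\lambda_j$ be the largest eigenvalue of $A_j$. Since $\nu_j\ge\rho_j\ge\|\phi_j\|_2/\sqrt{\lambda_j}$, we have $\lambda_{j+1}\le\lambda_j+B\sqrt{\lambda_j}\le(\sqrt{\lambda_j}+B)^2$. Hence
\[
\prod_j(1+\rho_j^2/\nu_j)=\det A\le(1+BT)^{2D}.
\]
As $\min(1,z)\le2\ln(1+z)$ for $z\ge0$, this gives $\sum_j\min(1,\rho_j^2/\nu_j)\le4D\ln(1+BT)\le DL/9$. If $w_j>\varepsilon u_j$, then $\rho_j^2/\nu_j=\min(w_j^2/u_j,w_j)/(9L)\ge\varepsilon^2u_j/(9L)$, and the last quantity is at most $1$. Summing over these $j$ proves (b).
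\end{proof}

\section{\emph{M-ProxyLinUCB}: A Truthful ConMAB Mechanism}
\subsection{\emph{ProxyLinUCB}}\label{sec:rule}
The rule divides the rounds at random among polylogarithmically many learners, called \emph{proxies}, which are arranged in levels. Each proxy sees only its own noisy copy of the bids, with less noise at higher levels. It uses the estimates of the lower levels to shortlist nearly optimal agents, and shows the one about which it knows least.

Changing a proxy's copy of the bids can change all of its data. To control this, each proxy has a random \emph{allowance}, which limits how far it may lower the estimate handed to the next level. We shall couple two runs with nearby bids so that the allowances move slightly and every proxy that has any influence keeps exactly the same data.

\paragraph{Parameters.}
Let $\zeta=L^{10}\sqrt{D/T}$. If $\zeta>1$, the rule always shows agent $1$. This is monotone and has regret at most $T\le L^{10}\sqrt{DT}$. Assume from now on that $\zeta\le1$, so that $T\ge L^{20}$. Let $S$ be the largest integer with $\zeta L^{4(S-1)}\le1$. For $s=1,\dots,S$ put
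\[
\sigma_s=\zeta L^{4(S-s)},\qquad \varepsilon_{s-1}=\frac{\sigma_s}{L^5},\qquad p_s=\frac{1/\sigma_s}{\sum_{s'=1}^S1/\sigma_{s'}} .
\]
Level $s$ consists of a set $\mathcal P_s$ of $L$ proxies, so there are $M=SL$ proxies in all. We shall use
\begin{equation}\label{eq:par}
L^{-4}<\sigma_1\le1,\qquad S\le 1+\ln T\le 2^{-9}L,\qquad M\le T,\qquad \frac{\zeta}{2\sigma_s}\le p_s\le\frac{\zeta}{\sigma_s}.
\end{equation}
The bids enter only through their rounded logarithms
\[
\beta_i=\tfrac1T\big\lceil T\ln\max(b_i,1/T)\big\rceil\in[-\ln T,0],
\]
which satisfy $b_i\le e^{\beta_i}\le b_i+3/T$.

\paragraph{Screening.}
We work with logarithms of CTRs, so we first need rough multiplicative estimates. Algorithm~\ref{alg:screen} obtains them without looking at the bids. It keeps $L$ estimators of its own, with widths $w^{(\ell)}$ and upper bounds $U^{(\ell)}$.

\begin{algorithm}[ht]
\caption{Screening in round $t$}\label{alg:screen}
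\begin{algorithmic}[1]
\STATE $N\leftarrow\mathcal N$, and $u_i\leftarrow1$ for all $i$
\FOR{stage $\ell=1,\dots,L$}
\IF{some $i\in N$ has $w^{(\ell)}(\phi_{i,t})>\varepsilon_0u_i$}
\STATE Show the first such $i$, add $(\phi_{i,t},u_i,r_{i,t})$ to estimator $\ell$, and end the round
\ENDIF
\STATE $u_i\leftarrow\min(u_i,U^{(\ell)}(\phi_{i,t}))$ for all $i\in N$
\STATE Remove from $N$ every $i$ with $u_i<\zeta$
\ENDFOR
\STATE If $N=\emptyset$, show agent $1$ and end the round
\STATE Declare the round \emph{open}, with $N_t=N$ and $u^0_{i,t}=u_i$ for $i\in N_t$
\end{algorithmic}
\end{algorithm}

\paragraph{Allowances and views.}
Let $f$ be the probability density on $\mathbb R$ proportional to
\[
\exp\big(-|x|-L\max(|x|-1,0)\big).
\]
The normalizing integral lies in $[1,2]$, so $f\le1$. Before the first round, each proxy $a\in\mathcal P_s$ is assigned the \emph{allowance}
\[
\omega_a=3\varepsilon_{s-1}(E_a-1).
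\]
It also receives a \emph{view} $(y^a,\omega^a)$, which is a noisy copy of the bids and of the allowances of the lower levels:
\[
y^a_i=\beta_i+\sigma_s\xi^a_i\quad(i\in\mathcal N),\qquad
\omega^a_{a'}=\omega_{a'}+\frac{\sigma_s}{L^2}\,\chi^a_{a'}\quad(a'\in\mathcal P_1\cup\dots\cup\mathcal P_{s-1}).
\]
Here $E_a$ is exponential with mean $1$, $\xi^a_i$ has density $f$, and $\chi^a_{a'}$ has density $e^{-|x|}/2$. All these variables are independent. We write $\omega$ for the vector of true allowances.

\paragraph{Caps and nominees.}
Each proxy $a$ keeps one estimator, whose width and upper bound at the start of round $t$ are $w^a_t$ and $U^a_t$. Let $t$ be open and $i\in N_t$. For any vector $\tw$ of allowances, put $u^0_{i,t}(\tw)=u^0_{i,t}$ and
\begin{equation}\label{eq:cap}
u^s_{i,t}(\tw)=\min\Big\{u^{s-1}_{i,t}(\tw),\ \min_{a\in\mathcal P_s}\max\big(e^{-\tw_a}u^{s-1}_{i,t}(\tw),\,U^a_t(\phi_{i,t})\big)\Big\}.
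\end{equation}
These caps lie in $(0,1]$, are non-increasing in $s$, and involve only the levels up to $s$. A proxy $a\in\mathcal P_s$ gives agent $i\in N_t$ the \emph{score}
\[
y^a_i+\ln u^{s-1}_{i,t}(\omega^a).
\]
Its \emph{shortlist} $W^a_t$ consists of the agents whose score is within $\sigma_s/64$ of the highest score. Its \emph{nominee} $J^a_t$ is the agent $i\in W^a_t$ with the largest \emph{relative width} $w^a_t(\phi_{i,t})/u^{s-1}_{i,t}(\omega^a)$. Ties go to the smallest index.

\begin{algorithm}[ht]
\caption{The core of \emph{ProxyLinUCB}}\label{alg:core}
\begin{algorithmic}[1]
\STATE Draw all allowances and views, and initialize all estimators
\FOR{$t=1,\dots,T$}
\STATE Independently draw a level $s_t$ from $(p_s)$ and a uniform \emph{owner} $a_t\in\mathcal P_{s_t}$
\STATE Run Algorithm~\ref{alg:screen}
\IF{the round is open}
\STATE Show $I_t=J^{a_t}_t$
\STATE Add $\big(\phi_{I_t,t},\,u^{s_t-1}_{I_t,t}(\omega^{a_t}),\,r_{I_t,t}\big)$ to the estimator of $a_t$ only
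\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\emph{ProxyLinUCB} tosses one coin at the start. With probability $1-\kappa/2$ it runs Algorithm~\ref{alg:core}. Otherwise it runs the \emph{linear rule}, which in every round shows agent $i$ with probability $\frac1n\big(1+(\beta_i-\bar\beta)/\ln T\big)$, where $\bar\beta$ is the average of the $\beta_j$. With rank-one updates of the inverse matrices, a round takes $O(nD^2L^2)$ arithmetic operations.

We record two properties of the caps. They hold for every state of the estimators.

\begin{lemma}\label{lem:caps}
\emph{(a)} A proxy $a$ with $\tw_a\le0$ can be omitted from \eqref{eq:cap} without changing the caps.

\emph{(b)} If $|\tw_a-\omega_a|\le\sigma_s/L$ for all $a$ below level $s$, then $|\ln u^{s-1}_{i,t}(\tw)-\ln u^{s-1}_{i,t}(\omega)|\le2^{-9}\sigma_s$.
\end{lemma}
\begin{proof}
In (a), the term of $a$ is at least the cap of the previous level. For (b), take logarithms in \eqref{eq:cap}, reading $\ln U$ as $-\infty$ when $U\le0$. Minima and maxima are $1$-Lipschitz in the supremum norm, so each level adds at most $\sigma_s/L$ to the difference. There are at most $S\le2^{-9}L$ levels.
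\end{proof}

\subsection{Regret Analysis of \emph{ProxyLinUCB}}
In this subsection the clicks are stochastic, and the lemmas concern Algorithm~\ref{alg:core}. For $s<S$, a proxy $a\in\mathcal P_s$ is \emph{unsure} in an open round $t$ if its nominee has relative width greater than $\varepsilon_s$. In that case put $Y^a_t=u^{s-1}_{J^a_t,t}(\omega^a)$. In all other rounds put $Y^a_t=0$.

\begin{lemma}\label{lem:good}
With probability at least $1-\kappa/2$, all of the following hold.
\begin{enumerate}
\item[(G1)] Every $\chi^a_{a'}$ satisfies $|\chi^a_{a'}|\le L$, and every $\xi^a_i$ satisfies $|\xi^a_i|\le1+2^{-9}$.
\item[(G2)] For every level $s$ and agent $i$, some $a\in\mathcal P_s$ has $E_a\ge2$ and $\xi^a_i\ge1-2^{-9}$.
\item[(G3)] At the start of every round $t$, every estimator satisfies $\mu_{i,t}\le U(\phi_{i,t})\le\mu_{i,t}+2w(\phi_{i,t})$ for all $i$.
\item[(G4)] $\sum_t\sigma_{s_t}\le2S\zeta T+L$. Moreover, for all $s<S$ and $a\in\mathcal P_s$,
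\[
\frac{p_s}{L}\sum_tY^a_t\le2\sum_{t:\,a_t=a}Y^a_t+2L .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Each inequality in (G1) fails with probability at most $e^{-L/2^9}$. A given proxy meets the conditions in (G2) with probability at least $e^{-2}\cdot2^{-9}/(2e)\ge2^{-15}$. Hence a pair $(s,i)$ fails with probability at most $e^{-L/2^{15}}$.

For (G3), condition on all coins of the rule. Order the estimators in \emph{tiers}: first the screening stages $1,\dots,L$, and then the levels $1,\dots,S$. The decision to give a sample to an estimator involves only the earlier tiers and that estimator's own widths. Therefore the clicks given to the earlier tiers determine, over all $T$ rounds, which table entries each estimator of the next tier receives and with which caps. None of these entries is given to an earlier tier, because a round feeds at most one estimator.

Reveal the entries tier by tier. Given the entries revealed so far, the next tier has deterministic pairs $(\phi,u)$ and independent clicks with their original means. The revealed entries also determine whether the earlier tiers satisfy (G3). If they do, Algorithm~\ref{alg:screen} and \eqref{eq:cap} show that every cap used by the next tier is at least the corresponding CTR. Lemma~\ref{lem:est}(a) then applies to each estimator of that tier, each round and each agent, with failure probability $2e^{-L}$.

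For (G4), let $X_t\in[0,1]$ be adapted, with conditional means $m_t$. By convexity of the exponential, both $\exp\sum_t(X_t-2m_t)$ and $\exp\sum_t(m_t/2-X_t)$ have expectation at most $1$. So each of the bounds $\sum X_t\le2\sum m_t+L$ and $\sum m_t\le2\sum X_t+2L$ fails with probability at most $e^{-L}$. Condition on the allowances, the views and the click table, and reveal the owners in order. Then $Y^a_t$ is known before $a_t$ is drawn. Apply the first bound to $X_t=\sigma_{s_t}$, whose mean is at most $S\zeta$. Apply the second to $X_t=Y^a_t\mathbf 1\{a_t=a\}$.

Since $L\le M\le T$, the total failure probability is at most $10nT^2e^{-L/2^{15}}\le10nT^2(\kappa/(nT))^{32}\le\kappa/2$.
\end{proof}

The next three lemmas assume (G1)--(G4). In particular, every cap is at least the corresponding CTR.

\begin{lemma}\label{lem:screen}
Screening takes a sample in at most $L^{11}\sqrt{DT}$ rounds. Every agent removed in round $t$ has $\mu_{i,t}<\zeta$. In an open round, $\mu_{i,t}\le u^0_{i,t}\le e^{3\varepsilon_0}\mu_{i,t}$ for all $i\in N_t$.
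\end{lemma}
\begin{proof}
Every screening sample has cap $u\ge\zeta$ and width greater than $\varepsilon_0u$, and $\varepsilon_0>L^{-9}$. By Lemma~\ref{lem:est}(b), the $L$ stages together take at most $DL^3/(\varepsilon_0^2\zeta)\le L^{11}\sqrt{DT}$ samples. A removed agent has $\mu_{i,t}\le u_i<\zeta$.

In an open round, each stage replaces $u_i$ by at most $\mu_{i,t}+2\varepsilon_0u_i$. Thus
\[
u^0_{i,t}\le\frac{\mu_{i,t}}{1-2\varepsilon_0}+(2\varepsilon_0)^L .
\]
Since $\varepsilon_0\le L^{-5}$ and $\zeta\ge1/T$, the last term is at most $\varepsilon_0\zeta/2\le\varepsilon_0u^0_{i,t}/2$. Hence $\mu_{i,t}\ge(1-\frac52\varepsilon_0)u^0_{i,t}\ge e^{-3\varepsilon_0}u^0_{i,t}$.
\end{proof}

Fix an open round $t$. For $i\in N_t$ and $0\le s<S$, define
\begin{gather*}
z_i=\beta_i+\ln\mu_{i,t},\qquad z^*=\max_{i\in N_t}z_i,\qquad z^s_i=\beta_i+\ln u^s_{i,t}(\omega),\\
C^s=\{i\in N_t:\ z^s_i\ge z^*-3\sigma_{s+1}\}.
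\end{gather*}
We have $z^*\le0$, $z^0_i\ge z^1_i\ge\dots\ge z_i$ and $C^0\supseteq C^1\supseteq\cdots$. Call the round \emph{$s$-accurate} if $z^s_i\le z_i+3\varepsilon_s$ for all $i\in C^s$. By Lemma~\ref{lem:screen}, it is $0$-accurate.

A shortlist is much narrower than the noise in the bids, so a single proxy may overlook a good agent. The point of (G2) is that every good agent is shortlisted by some proxy with a large allowance.

\begin{lemma}\label{lem:acc}
\emph{(a)} If $a\in\mathcal P_s$, then $W^a_t\subseteq C^{s-1}$.

\emph{(b)} Let $1\le s<S$. If the round is $(s-1)$-accurate and no proxy of level $s$ is unsure, then the round is $s$-accurate.
\end{lemma}
\begin{proof}
By (G1) and Lemma~\ref{lem:caps}(b), the score that $a\in\mathcal P_s$ gives to $i$ is within $2^{-9}\sigma_s$ of $z^{s-1}_i+\sigma_s\xi^a_i$. It is therefore within $(1+2^{-8})\sigma_s$ of $z^{s-1}_i$. For $i\in W^a_t$ this gives
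\[
z^{s-1}_i\ge\max_jz^{s-1}_j-(2+2^{-7}+2^{-6})\sigma_s\ge z^*-3\sigma_s,
\]
which proves (a).

For (b), let $i\in C^s$, and let $a$ be a proxy provided by (G2) for $(s,i)$. The score that $a$ gives to $i$ is at least $z^*-3\sigma_{s+1}+(1-2^{-8})\sigma_s$. Every $j\in N_t$ has $z^{s-1}_j\le z^*+3\varepsilon_{s-1}$. This follows from accuracy if $j\in C^{s-1}$, and from the definition of $C^{s-1}$ otherwise. So every score is at most $z^*+3\varepsilon_{s-1}+(1+2^{-8})\sigma_s$. The two bounds differ by $(3L^{-4}+3L^{-5}+2^{-7})\sigma_s\le\sigma_s/64$. Hence $i\in W^a_t$.

Since $a$ is not unsure, $w^a_t(\phi_{i,t})\le\varepsilon_su^0_{i,t}\le\frac32\varepsilon_s\mu_{i,t}$. By (G3), $U^a_t(\phi_{i,t})\le e^{3\varepsilon_s}\mu_{i,t}$. Also $\omega_a\ge3\varepsilon_{s-1}$ and $i\in C^{s-1}$, so $e^{-\omega_a}u^{s-1}_{i,t}(\omega)\le\mu_{i,t}$. Now \eqref{eq:cap} gives $u^s_{i,t}(\omega)\le e^{3\varepsilon_s}\mu_{i,t}$.
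\end{proof}

\begin{lemma}\label{lem:round}
The regret of an open round $t$ is at most
\[
\zeta+\frac3T+4\sigma_{s_t}+3e^4\sum_{s=1}^{S-1}\varepsilon_{s-1}\sum_{a\in\mathcal P_s}Y^a_t .
\]
\end{lemma}
\begin{proof}
Write $I=I_t$. By Lemma~\ref{lem:screen} and the rounding of the bids, the regret is at most
\[
\zeta+3/T+e^{z^*}-e^{z_I}\le\zeta+3/T+e^{z^*}(z^*-z_I).
\]
Let $k\le s_t-1$ be the largest index for which the round is $k$-accurate. By Lemma~\ref{lem:acc}(a), $I\in C^{s_t-1}\subseteq C^k$. Hence
\[
z_I\ge z^k_I-3\varepsilon_k\ge z^{s_t-1}_I-3\varepsilon_k\ge z^*-3\sigma_{s_t}-3\varepsilon_k .
\]
If $k=s_t-1$, then $3\varepsilon_k\le\sigma_{s_t}$ and we are done. Otherwise, Lemma~\ref{lem:acc}(b) shows that some $a\in\mathcal P_{k+1}$ is unsure. Its nominee $J$ lies in $C^0$, so
\[
Y^a_t\ge\mu_{J,t}\ge e^{z_J}\ge e^{z^*-3\sigma_1-3\varepsilon_0}\ge e^{z^*-4}.
\]
Thus $3\varepsilon_ke^{z^*}\le3e^4\varepsilon_kY^a_t$, which is one of the terms of the sum.
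\end{proof}

\begin{theorem}\label{thm:regret}
For every feature sequence, parameter $\theta$ and bid vector, with probability at least $1-\kappa$, ProxyLinUCB has regret
\[
R_T=O\big(\sqrt{DT}\,\log^{11}(nTB/\kappa)\big).
\]
In the model of \cite{AJG20}, this is $O\big(\sqrt{ndT}\,\log^{11}(ndT/\kappa)\big)$. The implied constants are absolute.
\end{theorem}
\begin{proof}
With probability at least $1-\kappa$, Algorithm~\ref{alg:core} is run and (G1)--(G4) hold. Let $a\in\mathcal P_s$ with $s<S$. Lemma~\ref{lem:est}(b) gives $\sum_{t:a_t=a}Y^a_t\le DL^2/\varepsilon_s^2$. By (G4) and \eqref{eq:par},
\[
\sum_tY^a_t\le\frac{4DL^3}{p_s\varepsilon_s^2}\le\frac{8DL^3\sigma_s}{\zeta\varepsilon_s^2}.
\]
Since $\sigma_s\varepsilon_{s-1}/\varepsilon_s^2=L^{13}$, it follows that $\varepsilon_{s-1}\sum_{a\in\mathcal P_s}\sum_tY^a_t\le8DL^{17}/\zeta$.

A round that is not open either supplies a screening sample or has regret at most $\zeta$. Lemmas~\ref{lem:screen} and~\ref{lem:round} therefore give
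\[
R_T\le L^{11}\sqrt{DT}+\zeta T+3+4(2S\zeta T+L)+24e^4SDL^{17}/\zeta .
\]
With $\zeta=L^{10}\sqrt{D/T}$ and $S\le L$, every term is $O(L^{11}\sqrt{DT})$.
\end{proof}

\subsection{Monotonicity of \emph{ProxyLinUCB}}
Fix the features, an arbitrary click table, the sequence of owners and an agent $k$. We compare two runs of Algorithm~\ref{alg:core}, with rounded log-bids $\beta$ and $\beta'=\beta+e_k/T$. Quantities of the second run carry a prime. Screening is identical in the two runs. Put $h_s=1/(T\sigma_s)$, and note that $h_s\le1/(T\zeta)\le L^{-10}$.

The first claim trades a change in the law of a view for a small change in an exponential variable.

\begin{claim}\label{cl:couple}
Let $q,q'$ be positive densities with $|\ln(q'/q)|\le\alpha$. Let $V\sim q$ and $V'\sim q'$. Let $E$ and $E'$ be exponential with mean $1$, with $E$ independent of $V$ and $E'$ independent of $V'$. The pairs $(V,E)$ and $(V',E')$ can be coupled so that $|E-E'|\le\alpha$ always holds, and $E,E'\le\alpha$ whenever $V\ne V'$.
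\end{claim}
\begin{proof}
The point $(V,q(V)e^{-E})$ is uniform on the region under the graph of $q$, and likewise for the primed variables. Both regions have volume $1$. Couple the two points so that either they coincide or each lies outside the other's region. If they coincide, then $V=V'$ and $E'-E=\ln(q'(V)/q(V))$. Otherwise $q(V)e^{-E}\ge q'(V)$, so $0\le E\le\alpha$. By symmetry, $0\le E'\le\alpha$.
\end{proof}

Under a coupling of the two runs, call a proxy \emph{shared} if its view is the same in both.

\begin{claim}\label{cl:levels}
The allowances and views of the two runs can be coupled so that $\|\omega-\omega'\|_1\le1/(2TL^2)$ and every unshared proxy $a\in\mathcal P_s$ has $\omega_a\le-\varepsilon_{s-1}$.
\end{claim}
\begin{proof}
We proceed level by level and maintain $|\omega_a-\omega'_a|\le6/(TL^4)$ for every proxy treated so far. As $M\le2^{-9}L^2$, these differences sum to at most $1/(2TL^2)$.

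Condition on the levels below $s$. In each run, the proxies of level $s$ are then independent, and each has a view independent of its variable $E_a$. The function $\ln f$ is $(L+1)$-Lipschitz. Hence the logarithms of the two conditional densities of a view differ by at most
\[
(L+1)h_s+\frac{L^2}{\sigma_s}\cdot\frac1{2TL^2}=\Big(L+\frac32\Big)h_s\le2Lh_s\le\frac12 .
\]
Apply Claim~\ref{cl:couple} with $\alpha=2Lh_s$, independently to each proxy of level $s$. Both runs keep their correct laws, and $|\omega_a-\omega'_a|\le3\varepsilon_{s-1}\cdot2Lh_s=6/(TL^4)$. An unshared proxy has $E_a\le1/2$, and so $\omega_a\le-\frac32\varepsilon_{s-1}$.
\end{proof}

Use this coupling from now on. Let $\mathcal B_s$ be the set of vectors $\tw$, indexed by the proxies below level $s$, such that $|\tw_a-\omega_a|\le\sigma_s/L$ for all of them. Let $\mathcal E_s$ be the event that, in the first run, all variables $\chi$ in the views of the proxies below level $s$ have absolute value at most $L$.

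\begin{claim}\label{cl:same}
On $\mathcal E_s$, the caps $u^{s-1}_{i,t}(\tw)$ are the same in the two runs, for all $\tw\in\mathcal B_s$, all open rounds $t$ and all $i\in N_t$.
\end{claim}
\begin{proof}
We use induction on $s$. For $s=1$, the caps come from screening alone. Let $s>1$ and $\tw\in\mathcal B_s$, and consider a proxy $a$ of level $j<s$.

If $a$ is unshared, then $\tw_a\le-\varepsilon_{j-1}+\sigma_{j+1}/L=0$. By Lemma~\ref{lem:caps}(a), it can be omitted from \eqref{eq:cap} in both runs.

If $a$ is shared, then $\omega^a\in\mathcal B_j$ on $\mathcal E_s\subseteq\mathcal E_j$. By induction, its caps $u^{j-1}_{i,t}(\omega^a)$ agree in the two runs, and so do its shortlists. It owns the same rounds and reads the same click table. Going through the rounds in order, its nominees and its estimator therefore agree as well.

Thus all remaining terms of \eqref{eq:cap}, at all levels below $s$, agree in the two runs.
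\end{proof}

It remains to treat the owner of the current round. Its nominee may depend on its view in a complicated way, but only while the score of $k$ lies in a short interval. The next claim shows that the shape of $f$ absorbs this dependence.

\begin{claim}\label{cl:threshold}
Let $0<h\le1/16$, and let $g,g'$ be positive densities with $|\ln(g'/g)|\le h/2$. Put $q(x,\tw)=f(x)g(\tw)$ and $q'(x,\tw)=f(x-h)g'(\tw)$. Let $G(x,\tw)\in[0,1]$ be measurable, and suppose that for some $x_0$ it equals $0$ when $x<x_0$ and $1$ when $x>x_0+1/16$. Then $\int Gq'\ge\int Gq$.
\end{claim}
\begin{proof}
The quantity $\ln(f(x-h)/f(x))$ is at least $h$ for $x\ge h$, at most $-h$ for $x\le0$, and at least $-h$ for $|x|\le1/16$. Consequently,
\[
q'\ge(1+\tfrac h2)q\ \text{ for }x\ge h,\qquad q'\le q\ \text{ for }x\le0,\qquad q'\ge(1-\tfrac{3h}2)q\ \text{ for }|x|\le\tfrac1{16}.
\]
If $x_0\ge h$, then $G(q'-q)\ge0$ everywhere. If $x_0\le-1/16$, then $\int G(q'-q)=\int(1-G)(q-q')\ge0$. In the remaining case, $G=0$ for $x<-1/16$ and $G=1$ for $x>1/8$. Let $\xi$ have density $f$. Since $f$ is symmetric and at most $1$,
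\[
\int G(q'-q)\ge\frac h2\,\PP\Big[\xi>\frac18\Big]-\frac{3h}2\,\PP\Big[|\xi|\le\frac1{16}\Big]\ge\frac h2\cdot\frac38-\frac{3h}2\cdot\frac18=0. \qedhere
\]
\end{proof}

\begin{claim}\label{cl:step}
For every round $t$, $\ \PP[I'_t=k]\ge\PP[I_t=k]-4M^2e^{-L}$.
\end{claim}
\begin{proof}
We may assume that $t$ is open, that $k\in N_t$ and that $|N_t|\ge2$, since otherwise the two probabilities are equal. Let $s$ be the level of the owner. Its nominee depends only on its own view and on the levels below $s$. Condition on these levels in both runs, and suppose that $\mathcal E_s$ holds. This event fails with probability at most $M^2e^{-L}$.

Let $G(y,\tw)$ be the indicator that, in the first run, the owner nominates $k$ in round $t$ when its view is $(y,\tw)$. This includes the effect of the view on all of the owner's earlier samples. Define $G'$ in the same way for the second run. If $\tw\in\mathcal B_s$, Claim~\ref{cl:same} shows that an owner with view $(y,\tw)$ has the same caps in both runs in every round. It then behaves identically in both, so $G(y,\tw)=G'(y,\tw)$.

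Using the caps of the first run at the true allowances, define
\[
\tau(y_{-k})=\max_{j\in N_t\setminus\{k\}}\big(y_j+\ln u^{s-1}_{j,t}(\omega)\big)-\ln u^{s-1}_{k,t}(\omega).
\]
For $\tw\in\mathcal B_s$, Lemma~\ref{lem:caps}(b) shows that the score of $k$ minus the best other score is within $2^{-8}\sigma_s$ of $y_k-\tau$. If $y_k>\tau+\sigma_s/32$, the shortlist is $\{k\}$ and $G=1$. If $y_k<\tau-\sigma_s/32$, then $k$ is not shortlisted and $G=0$. Let $\bar G$ equal $G$ for $\tw\in\mathcal B_s$, and let it equal $\mathbf 1\{y_k>\tau\}$ for other $\tw$.

In each run, the parts $y_{-k}$, $y_k$ and $\tw$ of the owner's view are conditionally independent. The law of $y_{-k}$ is the same in both runs. The variable $x=(y_k-\beta_k)/\sigma_s$ has density $f(x)$ in the first run and $f(x-h_s)$ in the second. By Claim~\ref{cl:levels}, the two densities of $\tw$ satisfy $|\ln(g'/g)|\le h_s/2$. (For $s=1$, the vector $\tw$ is empty.) Applying Claim~\ref{cl:threshold} for each $y_{-k}$ shows that the mean of $\bar G$ in the second run is at least its mean in the first.

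Finally, $\tw\notin\mathcal B_s$ has probability at most $Me^{-L}$ in the first run and at most $e^{h_s/2}Me^{-L}\le2Me^{-L}$ in the second. Replacing $\bar G$ by $G$ and $G'$ thus costs at most $3Me^{-L}$. Adding the failure probability of $\mathcal E_s$ proves the claim.
\end{proof}

\begin{theorem}\label{thm:mono}
ProxyLinUCB is ex-post monotone.
\end{theorem}
\begin{proof}
The owners are drawn independently of the bids, so Claim~\ref{cl:step} still holds after averaging over them. Under the linear rule, raising $\beta_k$ by $1/T$ raises $\PP[I_t=k]$ by $(1-1/n)/(nT\ln T)\ge1/(2nT^2)$. For \emph{ProxyLinUCB}, the change in $\PP[I_t=k]$ is therefore at least
\[
\frac{\kappa}{4nT^2}-4M^2e^{-L}\ge\frac{\kappa}{4nT^2}-4T^2\Big(\frac{\kappa}{nT}\Big)^{32}>0 .
\]
Any increase of $b_k$ either leaves $\beta_k$ unchanged or raises it by finitely many steps of size $1/T$.
\end{proof}

\subsection*{\emph{M-ProxyLinUCB}}
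The payments come from the self-resampling transformation of \cite{BKS15}. Put $\delta=\kappa=1/(2\sqrt T)$.
\begin{enumerate}
\item \emph{Mark} each agent independently with probability $\delta$.
\item Set $\hat b_i=b_i$ for an unmarked agent. For a marked agent set $\hat b_i=b_i\eta_i^{1/(1-\delta)}$, where the $\eta_i$ are independent and uniform on $[0,1]$.
\item Run \emph{ProxyLinUCB} on $\hat b$.
\item For each click, charge agent $i$ the amount $b_i$ if it is unmarked, and $b_i(1-1/\delta)$ if it is marked.
\end{enumerate}

\subsection{\emph{M-ProxyLinUCB}: Game Theoretic Analysis}
\begin{theorem}\label{thm:mech}
M-ProxyLinUCB is EPIC and EPIR. Its expected regret is $O(\sqrt{DT}\log^{11}(nTB))$, which is $\tilde O(\sqrt{ndT})$ in the model of \cite{AJG20}. The same guarantees can be obtained without knowing $T$.
\end{theorem}
\begin{proof}
For completeness, we repeat the calculation of \cite{BKS15} for a single round. Fix $i$, $t$, the features, the click table and the other bids. Let $F(u)$ be the probability that $I_t=i$ when $\hat b_i=u$. By Theorem~\ref{thm:mono}, $F$ is non-decreasing. So is the probability that $i$ is shown when it bids $b$, namely
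\[
X(b)=(1-\delta)F(b)+\delta\,\EE F\big(b\eta_i^{1/(1-\delta)}\big).
\]
Put
\[
H(b)=b\,\EE F\big(b\eta_i^{1/(1-\delta)}\big)=(1-\delta)\,b^{\delta}\int_0^bF(u)u^{-\delta}\,du .
\]
This function is locally absolutely continuous on $(0,1]$, tends to $0$ at $0$, and has derivative $X$ almost everywhere. Hence $H(b)=\int_0^bX(u)\,du$. The expected utility of $i$ in round $t$ is $r_{i,t}\big[(v_i-b)X(b)+H(b)\big]$. Since $X$ is non-decreasing, this is maximized at $b=v_i$, which proves EPIC. A truthful agent gains either $0$ or $v_i/\delta$ per click, which proves EPIR.

Under truthful bidding we have $\hat b\le v$, and the best agent of any given round is unmarked with probability $1-\delta$. The expected regret with respect to $v$ is therefore at most $\delta T$ plus the expected regret of the rule with respect to $\hat b$. By Theorem~\ref{thm:regret}, the total is at most $(\delta+\kappa)T+O(L^{11}\sqrt{DT})$.

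If $T$ is unknown, run independent copies of the mechanism with the same bids on consecutive epochs of lengths $1,2,4,\dots$. EPIC and EPIR hold round by round, so they are preserved. The regret of a round is non-negative, so an unfinished epoch obeys the bound for a complete one. Summing over the epochs changes only the constant.
\end{proof}

\section{Optimality and Comparison}
The following lower bound is a standard consequence of the one for ordinary bandits.

\begin{proposition}\label{prop:lower}
Let $T\ge nd$. In the model of \cite{AJG20} with $\theta_i\in[0,1]^d$, every allocation rule, monotone or not, has expected regret $\Omega(\sqrt{ndT})$ on some instance.
\end{proposition}
\begin{proof}
For every horizon $T'\ge n$, there is a prior over $n$-armed Bernoulli bandits under which every algorithm has expected regret $\Omega(\sqrt{nT'})$ relative to the best mean \cite[Theorem 5.1 and its proof]{ACFS02}. Set all bids to $1$. Present each unit vector $e_j$ in a block of $T'=\lfloor T/d\rfloor$ rounds. Independently for each $j$, draw the $j$-th coordinates of $\theta_1,\dots,\theta_n$ from this prior. The other blocks carry no information about block $j$, so each block contributes $\Omega(\sqrt{nT/d})$.
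\end{proof}

Together with Theorem~\ref{thm:mech}, this shows that the minimax regret is $\tilde\Theta(\sqrt{ndT})$ both with and without the truthfulness requirement.

Our bound is smaller than the one stated in \cite{AJG20} by a factor $n^{3/2}$, but it has more logarithmic factors. The earlier bound, however, needs some restriction on the contexts, already for two agents. \emph{SupLinUCB-S} updates an agent's estimate only on that agent's round-robin turn, and the contexts can be synchronized with the turns.

\begin{proposition}\label{prop:periodic}
For $n=d=2$, fixed $\kappa$ and large $T$, there is an instance on which SupLinUCB-S, with its prescribed parameter $\alpha=\sqrt{\frac12\ln(2nT/\kappa)}$, has regret $T-O(\log T)$.
\end{proposition}
\begin{proof}
Let $b=(1,1)$ and $\theta_i=e_i$. Let $x_t=e_j$, where $j=1+(t\bmod2)$ is the agent whose turn it is. Agent $j$ has CTR $1$, and the other agent has CTR $0$.

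All samples of the other agent are orthogonal to $x_t$, so its estimate is $0$ and its width is $\alpha>3/2$. Hence the rule never leaves its first stage. In that stage it samples $j$ if the width of $j$ exceeds $1/2$, which happens at most $4\alpha^2$ times for each agent. In every other round it shows the agent with the larger sum of estimate and width, and records nothing. This sum is at most $3/2$ for $j$ and equals $\alpha$ for the other agent. The regret is therefore at least $T-8\alpha^2$.
\end{proof}

\section{Conclusion}
In single-slot sponsored search with linear CTRs, ex-post truthfulness costs at most a polylogarithmic factor in welfare regret. \emph{M-ProxyLinUCB} attains $\tilde O(\sqrt{ndT})$ in polynomial time on every fixed sequence of contexts. Its incentive guarantees do not rely on the linear model being correct.

The result concerns rates. We have not optimized the constants or the power of the logarithm, and as they stand they are far too large for practical horizons. The allocation rule is monotone in expectation over its own coins, which is what EPIC requires, and the payments inherit the occasional large rebates of self-resampling. We leave open whether a deterministic monotone rule can achieve the same regret, and what the optimal logarithmic factor is.

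\end{document}
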